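# The Path-Norm Cost of Replacing ReLU by a Sigmoidal Activation Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ma and Wu control networks with general activation functions by converting them into ReLU networks, at a price in path-based norm that does not depend on the accuracy. We determine the price of the opposite conversion for tanh, the sigmoid and similar activation functions. Up to an absolute factor, the norm needed to $\epsilon$-approximate every ReLU residual network of depth $L$ and norm one is $\sum_{l\le L}t^l/l!$. Here $t\asymp\ln(1/\epsilon)/c_R$, and $c_R$ is the weight that the norm assigns to a ReLU unit. The approximating networks may have any depth and width. Thus the price is of order $\ln^L(1/\epsilon)$ for fixed $L$, and is a power of $1/\epsilon$ when $L$ is unrestricted. We show that the regularized estimator pays this price in its population risk.

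## 1 Introduction

The complexity of an over-parameterized network is better measured by a norm of its weights than by its size. Path-based norms are a standard choice. They were introduced for ReLU networks in [10] and adapted to residual networks in [3]. Once a norm is fixed, comparing two activation functions means comparing the norms they need to express the same function.

Li, Ma and Wu [7] made this comparison in one direction. They showed that all the common activation functions are uniform limits of two-layer ReLU networks with bounded path norm. Substituting these small networks for the units turns any network into a ReLU network, at a constant factor per layer. They used this to define path-based norms for general activation functions, and proved generalization bounds of the same form for all of them.

We ask whether this substitution can be reversed, and at what cost. For softplus or GELU, rescaling reverses it. A tanh unit, however, is nonlinear at only one scale, whereas a kink is nonlinear at every scale. This suggests that one ReLU unit costs $\ln(1/\epsilon)$. The main question is what happens under composition. An approximating network need not imitate the target unit by unit, and with unlimited depth it might pay the logarithm only once. We prove that it must pay once per layer.

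### 1.1 Our contribution

Consider the ReLU residual networks of depth $L$ and norm at most one, in any input dimension. Let $\Gamma_L(\epsilon)$ be the norm that $\sigma$-networks need to approximate all of them within $\epsilon$. Both norms are those of [7], with a weight $c_R$ per ReLU unit and a weight $c$ per $\sigma$-unit. For sigmoid-like $\sigma$ (Definition 1), Theorem 2 states that

$$
\frac18\,E_L\Big(\frac{C_-\ln(1/\epsilon)}{c_R}\Big)\le\Gamma_L(\epsilon)\le E_L\Big(\frac{C_+\ln(1/\epsilon)}{c_R}\Big),
\qquad E_L(t):=\sum_{l=0}^L\frac{t^l}{l!},
\tag{1}
$$

where $C_\pm>0$ depend only on $\sigma$ and $c$. This and its proof have three consequences.

- At fixed depth, $\Gamma_L(\epsilon)\asymp\ln^L(1/\epsilon)$. One explicit function of $4^L$ variables attains this order.
- At unrestricted depth, $\Gamma_\infty(\epsilon)=\epsilon^{-\Theta(1/c_R)}$ as $\epsilon\to0$. The gap is polynomial however heavily the ReLU units are penalized.
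- On such targets, the regularized estimator of [7] has worst-case risk of order $n^{-1/2}\ln^Ln$ at fixed depth $L$ and dimension $4^L$. At unrestricted depth and dimension at most $n$, the risk is $n^{-1/2+\Theta(1/c_R)}$ (Section 4.3).

The upper bound comes from a multilevel construction that doubles the depth. The lower bound holds against networks of every size, even when their biases are not charged and they need only be accurate with constant probability.

### 1.2 Related work

When only size is counted, the activation function hardly matters. Zhang, Lu and Zhao [12] approximate any ReLU network, to arbitrary accuracy, by a tanh or sigmoid network of three times the width and twice the depth. Their statement does not bound the weights. By (1), no construction can keep the path-based norm bounded.

For two-layer networks, [1] compares several notions of Barron space. The work [4] extends the embedding of [7] and gives sufficient conditions for embeddings between Barron spaces with different activation functions. Approximation of smoothness classes by norm-constrained networks is studied in [8].

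The closest work on deep networks is by Nakhleh and Nowak [9]. They define path-based function spaces for general activation functions. They show that many ReLU-like ones, including GELU and Swish, give the ReLU space, with constants depending on the depth. They also show that in one variable the deep ReLU space equals the two-layer one. Our result concerns sigmoid-like activation functions, for which the equivalence fails, and its higher logarithmic powers are a multivariate effect. We know of no earlier result that determines the conversion cost as a function of depth and accuracy.

Several of our tools are classical. Theorem 1 combines a Littlewood–Paley decomposition with Wiener's lemma. Working from one nonzero Fourier value of the activation function is a familiar device, used for example in [11]. Summing deviations from affine functions over scales goes back to Dorronsoro [2] and Jones [5]. Composing a gadget with itself on disjoint blocks of variables is borrowed from formula complexity [6].

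**Notation.** We write $X=[-1,1]^d$, $\sigma_R(t)=\max(0,t)$ and $\langle t\rangle=1+|t|$. For functions of $x\in\mathbb R^d$, $\|\cdot\|_\infty$ is the supremum over $X$. The matrix $|U|$ has entries $|U_{ij}|$. The last coordinate vector of any Euclidean space is $\mathbf e$. The letter $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $\sigma$ and $c$.

## 2 Preliminaries

The residual networks of [7] are

$$
h_0=V(x^T,1)^T,\qquad h_l=h_{l-1}+U_l\sigma(W_lh_{l-1}),\qquad f(x;\theta)=\alpha^Th_L .
$$

With $U_0=V$ and a weight $c>0$, their norm is

$$
\|\theta\|_c=\sum_{i=0}^L\big\||\alpha|^T(I+c|U_L||W_L|)\cdots(I+c|U_{i+1}||W_{i+1}|)|U_i|\big\|_1 .
$$

Since widths are unrestricted, a recursive description is more convenient. A *$\sigma$-network of depth at most $L$* is an expression

$$
f(x)=w^Tx+b+\sum_ka_k\sigma(g_k(x)),
\tag{2}
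$$

where the finitely many $g_k$ have depth at most $L-1$. Depth zero means that the sum is empty. We attach two numbers to the expression:

$$
N_c(f)=\|w\|_1+|b|+\sum_k|a_k|\big(cN_c(g_k)+1\big),\qquad
Q_c(f)=\|w\|_1+c\sum_k|a_k|Q_c(g_k).
$$

The smaller quantity $Q_c$ counts only the paths that start at an input. Both are subadditive and absolutely homogeneous under linear combinations.

**Lemma 1.** *A residual network $\theta$ of depth $L$ computes an expression (2) of depth at most $L$ with $N_c\le\|\theta\|_c$. Conversely, every such expression is computed by a residual network of depth $L$ with $\|\theta\|_c=N_c$.*

The proof is in Appendix A.1.

**Definition 1.** An activation function $\sigma$ is *sigmoid-like* if it is not affine, has a Lipschitz derivative, and satisfies

$$
\gamma_0(\sigma):=\int_{\mathbb R}|\sigma''(t)|\langle t\rangle\,dt<\infty,\qquad \sigma'(+\infty)=\sigma'(-\infty).
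$$

We then write $\sigma(t)=\sigma'(\infty)t+\varphi(t)$ and $\kappa=|\sigma'(\infty)|+\sup|\varphi'|$.

Examples are tanh and arctan, with $\kappa=1$, and the sigmoid, with $\kappa=1/4$. We assume throughout that $c>\kappa$.

This includes every weight allowed in [7]. There $c>4\gamma(\sigma)+1$, where
$$\gamma(\sigma)=\gamma_0(\sigma)+\inf_t\{|\sigma(t)|+(|t|+2)|\sigma'(t)|\}.$$
Since $\sup|\varphi'|\le\gamma_0(\sigma)/2$, we have $\kappa\le\gamma_0(\sigma)+\inf|\sigma'|\le\gamma(\sigma)$. For ReLU, [7] takes $c_R>5$, and we allow any $c_R\ge4$.

**Definition 2.** The *cost* of $f\in C(X)$ at accuracy $\epsilon$ is

$$
\mathcal C(f,\epsilon)=\inf\{N_c(g):\ g\text{ is a $\sigma$-network of any depth},\ \|f-g\|_\infty\le\epsilon\}.
$$

We let $\Gamma_L(\epsilon)$ be the supremum of $\mathcal C(f,\epsilon)$ over all $d$ and all ReLU networks $f$ on $\mathbb R^d$ of depth at most $L$ with $N_{c_R}(f)\le1$. We set $\Gamma_\infty=\sup_L\Gamma_L$ and $E_\infty=\exp$.

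## 3 Approximating one-dimensional functions by two-layer sigmoid-like networks

For $\psi:\mathbb R\to\mathbb R$ and $\delta>0$, put $\psi_\delta(t)=\delta\psi(t/\delta)$. Our first result says that a nonlinearity confined to one scale has bounded cost, however fine that scale is.

**Theorem 1.** *Let $\sigma$ be sigmoid-like, and let $\psi\in C^\infty(\mathbb R)$ have a compactly supported derivative. There is $C=C(\sigma,c,\psi)$ such that, for every $\delta\in(0,1]$, the function $\psi_\delta$ is a uniform limit on $[-7,7]$ of depth-one $\sigma$-networks with $N_c\le C$.*

The proof is in Appendix B. Theorem 1 does not cover a smoothed ReLU, whose derivative is not compactly supported. The next identity reduces the passage from one smoothing to the next to functions that it does cover.

Fix three smooth functions:

- $S$ is the convolution of $\sigma_R$ with an even mollifier supported in $[-1,1]$. It is $1$-Lipschitz, satisfies $|S-\sigma_R|\le1$, and equals $\sigma_R$ outside $(-1,1)$.
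- $\chi$ is nondecreasing with compactly supported derivative, $|\chi|\le4$, and $\chi(t)=t$ on $[-3,3]$.
- $T$ has compact support and equals $S$ on $[-12,12]$.

**Lemma 2.** *If $|v-u|\le2\delta$, then*

$$
S_{\delta/2}(v)-S_\delta(u)=T_{\delta/2}\big(\chi_\delta(u)+v-u\big)-T_\delta\big(\chi_\delta(u)\big).
$$

*Proof.* The arguments on the right lie in $[-6\delta,6\delta]$, so $T$ may be replaced by $S$. If $|u|\le3\delta$, then $\chi_\delta(u)=u$ and the two sides coincide. If $u>3\delta$, all four arguments are at least $\delta$, and both sides equal $v-u$. If $u<-3\delta$, both sides vanish. ∎

## 4 Residual neural networks

**Theorem 2.** *Let $\sigma$ be sigmoid-like and $c>\kappa$. There are $C_\pm>0$, depending only on $\sigma$ and $c$, such that (1) holds for all $c_R\ge4$, all $L\in\{0,1,\dots,\infty\}$ and all $0<\epsilon\le1/2$. For finite $L$, networks of depth $2L$ suffice for the upper bound.*

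**Remark 1.** The equality of the limiting slopes is what causes the gap. If they differ, then

$$
\frac{\sigma(tu)}t\longrightarrow\sigma'(-\infty)u+\big(\sigma'(+\infty)-\sigma'(-\infty)\big)\sigma_R(u)\qquad(t\to\infty)
$$

locally uniformly, a limit also used in [9, 12]. Substituting unit by unit gives $\Gamma_\infty(\epsilon)\le1$ whenever $c_R\ge(c+|\sigma'(-\infty)|)/|\sigma'(+\infty)-\sigma'(-\infty)|$. This applies to leaky ReLU, ELU, GELU, softplus and Swish. So the growth in Theorem 2 does not come from a mismatch between $c$ and $c_R$.

### 4.1 Upper bound

Substituting unit by unit would cost a factor $C\ln(1/\epsilon)/c_R$ per layer. We gain a further factor $1/L!$ by computing the input of each scale only to the accuracy of that scale.

*Proof of the upper bound in Theorem 2.* Let $\mathcal N(k,q)$ be the set of uniform limits on $X$ of $\sigma$-networks with depth at most $k$ and $N_c\le q$. A univariate depth-one network $h$ satisfies $N_c(h\circ u)\le N_c(h)\max\{1,N_c(u)\}$. Hence Theorem 1 gives, for $q\ge1$ and $\delta\le1$,

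$$
u\in\mathcal N(k,q),\quad\|u\|_\infty\le6\quad\Longrightarrow\quad\chi_\delta\circ u,\ T_\delta\circ u\in\mathcal N(k+1,Cq).
\tag{3}
$$

Put $p_L(j)=\sum_{l=0}^L(C_1/c_R)^l\binom jl$, with $C_1$ to be chosen. We prove the following claim by induction on $L$.

*For every ReLU network $f$ of depth at most $L$ with $N_{c_R}(f)\le1$, and every integer $j\ge0$, there is $f_j\in\mathcal N(2L,p_L(j))$ with $\|f-f_j\|_\infty\le2^{-j}$.*

For affine $f$, take $f_j=f$. In general, the homogeneity of $\sigma_R$ makes $f$ an absolutely convex combination of the coordinates, the constant $1$, and functions $\sigma_R(u)/c_R$. Here $u$ has depth at most $L-1$ and $N_{c_R}(u)\le1$. It therefore suffices to treat $f=\sigma_R(u)/c_R$. Note that $\|u\|_\infty\le1$.

Let $u_i$ be the approximations of $u$ given by the induction hypothesis. Define

$$
v_i=S_{2^{-i}}(u_i),\qquad f_0=0,\qquad f_j=v_{j-1}/c_R\quad(j\ge1).
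$$

Since $\|v_i-\sigma_R(u)\|_\infty\le2\cdot2^{-i}$ and $c_R\ge4$, we have $\|f-f_j\|_\infty\le2^{-j}$.

For $i\ge1$, Lemma 2 applies to $v_i-v_{i-1}$ with $\delta=2^{-(i-1)}$. The function $p_{L-1}$ is nondecreasing and at least $1$. Applying (3) first to $\chi$ and then to $T$ gives

$$
v_i-v_{i-1}\in\mathcal N\big(2L,\,C_1p_{L-1}(i)\big)
$$

for some $C_1=C_1(\sigma,c)$. Likewise $v_0=T(u_0)\in\mathcal N(2L,C_1p_{L-1}(0))$. Summing, we get $f_j\in\mathcal N(2L,q)$ with

$$
q=\frac{C_1}{c_R}\sum_{i=0}^{j-1}p_{L-1}(i)=p_L(j)-1,
$$

where we used $\sum_{i<j}\binom il=\binom j{l+1}$. This proves the claim.

Finally take $j=\lfloor\log_2(1/\epsilon)\rfloor+1\le2\log_2(1/\epsilon)$. Then $2^{-j}<\epsilon$ and $p_L(j)\le E_L(C_1j/c_R)$. ∎

### 4.2 Lower bound

Define $F_l:\mathbb R^{4^l}\to\mathbb R$ by $F_0(x)=x$ and

$$
F_l(x^1,x^2,x^3,x^4)=F_{l-1}(x^4)-\sqrt{F_{l-1}(x^1)^2+F_{l-1}(x^2)^2+F_{l-1}(x^3)^2}.
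$$

Then $F_l(x+t\mathbf e)=F_l(x)+t$.

These functions are cheap for ReLU. If $\omega$ is uniform on the unit sphere of $\mathbb R^3$, then $\|u\|_2=4\,\mathbb E\,\sigma_R(\omega^Tu)$. Replace the expectation by a finite average. If the networks for $F_{l-1}$ have norm at most $q$, where $q\ge1$, the resulting network has norm at most $q+4(\sqrt3c_Rq+1)\le9c_Rq$. Hence

$$
F_l\text{ is a uniform limit on }X\text{ of ReLU networks of depth }l\text{ with }N_{c_R}\le(9c_R)^l.
\tag{4}
$$

We next define a random zero of $F_l$. Fix an integer $J\ge1$, and put

$$
\delta_l=2^{-lJ},\qquad\Sigma_l=\{2^{-j}\delta_{l-1}:1\le j\le J\}.
$$

Let $Z=(z,\|z\|_2)\in\mathbb R^4$, with $z$ uniform in the unit ball of $\mathbb R^3$. Let $\iota:\mathbb R^4\to\mathbb R^{4^l}$ be the linear map that places $y_i$ in the last coordinate of block $i$. Set $P_0=0$ and

$$
P_l=\bar P_l+s\,\iota Z,\qquad\bar P_l=(P^1,P^2,P^3,P^4).
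$$

Here the $P^i$ are copies of $P_{l-1}$, the scale $s$ is uniform on $\Sigma_l$, and $P^1,\dots,P^4,s,Z$ are independent.

By induction, $F_l(P_l)=0$ and $\|P_l\|_\infty\le1-2^{-l}$. Thus for $0<\delta\le\delta_l$, the points $P_l$ and $P_l+\delta\mathbf e$ lie in $X$, and $F_l$ takes the values $0$ and $\delta$ there.

**Theorem 3.** *Let $\sigma$ be sigmoid-like and $c>\kappa$. There is $C_2=C_2(\sigma,c)\ge1$ such that, for all $L,J\ge1$, all $0<\delta\le2^{-LJ}$ and every $\sigma$-network $f$ on $\mathbb R^{4^L}$,*

$$
\mathbb P\Big(|f(P_L)|\le\frac\delta4,\ \ |f(P_L+\delta\mathbf e)-\delta|\le\frac\delta4\Big)\le4\Big(\frac{C_2}J\Big)^LQ_c(f).
$$

The proof is in Appendix C.1. It alternates between two facts. A $\sigma$-unit creates nonlinearity mainly where its input is near zero, and then only at about one of the $J$ scales. Conversely, a function that vanishes with nonzero slope on much of a cone must be nonlinear at the scale of that cone. So each level of the construction reduces by a factor of order $J$ the extent to which a network can follow the zero set.

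*Proof of the lower bound in Theorem 2.* Put $\Lambda=\log_2(1/\epsilon)$. We have $\Gamma_L(\epsilon)\ge1/2$, because an approximation of $x_1$ has Lipschitz constant at least $1/2$, and $Q_c$ bounds the Lipschitz constant with respect to $\ell_\infty$. We claim that, for each integer $1\le l\le L$,

$$
\Gamma_L(\epsilon)\ge\frac14\Big(\frac\Lambda{18C_2c_Rl}\Big)^l.
\tag{5}
$$

This is clear if $\Lambda<16c_Rl$. Otherwise let $J=\lceil\Lambda/(2l)\rceil$. Since $4+\log_2(9c_R)\le8c_R$, we have
$$lJ+3+l\log_2(9c_R)\le\Lambda,$$
that is, $(9c_R)^l\epsilon\le\delta_l/8$.

Choose a network $G$ as in (4) with $\|G-F_l\|_\infty\le\delta_l/8$. Suppose a $\sigma$-network $g$ is within $\epsilon$ of $G/(9c_R)^l$. Then $(9c_R)^lg$ is within $\delta_l/4$ of $F_l$. Theorem 3 gives $Q_c(g)\ge\frac14(J/(9C_2c_R))^l$, which proves (5).

Let $t=\Lambda/(108C_2c_R)$. By (5) and $l^l\le3^ll!$, we have $t^l/l!\le2^{2-l}\Gamma_L(\epsilon)$. This also holds for $l=0$. Summing over $l$ gives $E_L(t)\le8\Gamma_L(\epsilon)$. ∎

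**Corollary 1.** *For fixed $L\ge1$, $\mathcal C(F_L,\epsilon)\asymp\ln^L(1/\epsilon)$ as $\epsilon\to0$.*

*Proof.* The upper bound follows from (4) and Theorem 2. For the lower bound, apply Theorem 3 with $\delta=4\epsilon$ and $J=\lfloor L^{-1}\log_2(1/\delta)\rfloor$. ∎

**Remark 2.** The lower bounds involve only $Q_c$, so they do not rely on the bias terms or the short paths in the norm of [7]. If the approximating networks have bounded depth, changing $c$ alters $Q_c$ by a bounded factor. Hence the lower bound of order $\ln^L(1/\epsilon)$ also holds for the unweighted path norm at every fixed depth.

### 4.3 A priori estimates

Let $f^*:X\to[0,1]$, and let $x_1,\dots,x_n$ be i.i.d. inputs with labels $f^*(x_i)$. As in [7], the loss is $\frac12(\mathcal Tf(x;\theta)-f^*(x))^2$, where $\mathcal T$ truncates to $[0,1]$. Write $R$ and $\hat R_n$ for the population and empirical risks. Over a fixed residual architecture, consider

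$$
\hat\theta_n\in\arg\min_\theta\ \hat R_n(\theta)+\lambda\|\theta\|_c .
\tag{6}
$$

We recall an estimate from [7, Appendices C.3 and D.5]. Suppose that $\sigma\in C^2$, $\gamma(\sigma)<\infty$, $c>4\gamma(\sigma)+1$, and

$$
\lambda=\lambda_n:=\frac{(8\gamma(\sigma)+2)\sqrt{2\ln(2d+2)}+1}{\sqrt n}.
$$

Then for each fixed $\theta$, with probability at least $1-\eta$,

$$
R(\hat\theta_n)\le R(\theta)+2(\|\theta\|_c+1)\lambda_n+2\sqrt{2\ln(14/\eta)/n}.
$$

Now let $f^*$ be a ReLU network of depth $L$ with $N_{c_R}(f^*)\le1$. For $n\ge16$ and a sufficiently large architecture, it follows that

$$
R(\hat\theta_n)\le C\,\Gamma_L(n^{-1/4})\,\lambda_n+C\sqrt{\ln(14/\eta)/n}.
\tag{7}
$$

For softplus with $c_R\ge c$, Remark 1 makes this a bound of order $\sqrt{\ln(2d+2)/n}$ at every depth. For tanh and the sigmoid, Theorem 2 introduces the factor $E_L(C\ln n/c_R)$. The next theorem shows that the estimator does incur such a factor.

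**Theorem 4.** *Let $\sigma$ be sigmoid-like, $c>\kappa$ and $c_R\ge4$. There is $C_3=C_3(\sigma,c)>0$ with the following property. Let $1\le L\le C_3\ln n/c_R$ and $d=4^L$. Then there are a distribution on $X$ and a ReLU network $f^*:X\to[0,1]$ of depth $L$ with $N_{c_R}(f^*)\le1$ such that, almost surely, for every architecture, every $\lambda\ge n^{-1/2}$ and every minimizer in (6),*

$$
R(\hat\theta_n)\ge\frac{2^{-14}}{\sqrt n}\Big(\frac{16C_3\ln n}{c_RL}\Big)^L .
$$

*For the largest admissible $L$, we have $d\le n$ and $R(\hat\theta_n)\ge2^{-14}n^{-1/2+C_3/c_R}$.*

The proof is in Appendix C.2 and does not use (7). The theorem covers all the values of $\lambda$ prescribed in [7]. It concerns the estimator (6) and is not a minimax bound.

## 5 Conclusion

Under path-based norms, conversion between ReLU and sigmoid-like activation functions is asymmetric. Conversion to ReLU costs a constant factor per layer. The reverse conversion costs a truncated exponential series in $\ln(1/\epsilon)$, so the logarithm paid by two-layer networks becomes a power for deep ones.

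Two questions remain open. Our hard function of depth $L$ has $4^L$ variables, and we do not know how $\Gamma_\infty$ grows in a fixed dimension $d\ge2$. Also, the lower bound against networks of unlimited depth uses $c>\kappa$. We do not know whether it persists for tanh at $c=1$.

## References

[1] A. Caragea, P. Petersen and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. *Annals of Applied Probability*, 33, 2023.

[2] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95, 1985.

[3] W. E, C. Ma and Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154, 2019.

[4] T. J. Heeringa, L. Spek, F. Schwenninger and C. Brune. Embeddings between Barron spaces with higher order activation functions. arXiv:2305.15839, 2023.

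[5] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[6] M. Karchmer, R. Raz and A. Wigderson. Super-logarithmic depth lower bounds via the direct sum in communication complexity. *Computational Complexity*, 5, 1995.

[7] Z. Li, C. Ma and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132, 2020.

[8] F. P. Maiale, A. Trofimova and A. De Marinis. Approximation bounds for norm constrained deep neural networks. arXiv:2512.20422, 2025.

[9] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

[10] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *Conference on Learning Theory*, 2015.

[11] J. W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. arXiv:1904.02311, 2019.

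[12] S. Zhang, J. Lu and H. Zhao. Deep network approximation: beyond ReLU to diverse activation functions. *Journal of Machine Learning Research*, 25, 2024.

## Appendix A. Basic tools

### A.1 Path-based norms

*Proof of Lemma 1.* Put $n_0=|V|\mathbf 1$ and $n_l=n_{l-1}+|U_l|(c|W_l|n_{l-1}+\mathbf 1)$. Expanding the recursion gives $\|\theta\|_c=|\alpha|^Tn_L$. By induction, each coordinate of $h_l$ is an expression of depth at most $l$ whose $N_c$ is at most the corresponding coordinate of $n_l$. This proves the first assertion.

Conversely, give one skip coordinate to $f$, one to each $g_k$, and so on recursively. Load the affine parts through $V$. For an expression at nesting level $j<L$, where $f$ has level $0$, let block $L-j$ add its terms $a_k\sigma(g_k)$ to its coordinate. Pad the matrices with zeros, and let $\alpha$ select the coordinate of $f$. The recursion for $n_l$ is then the recursion for $N_c$. ∎

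The next lemma is the reason the depth of the approximating network never enters our bounds.

**Lemma 3.** *Let $H$ be a seminorm on the Lipschitz functions on $\mathbb R^d$ that vanishes on affine functions, and let $\eta\ge0$. Suppose $H(\sigma\circ g)\le\kappa H(g)+\eta Q_c(g)$ for every $\sigma$-network $g$. Then $H(f)\le\eta Q_c(f)/(c-\kappa)$ for every $\sigma$-network $f$.*

*Proof.* By induction on the depth in (2),

$$
H(f)\le\sum_k|a_k|\Big(\frac{\kappa\eta}{c-\kappa}+\eta\Big)Q_c(g_k)=\frac{\eta c}{c-\kappa}\sum_k|a_k|Q_c(g_k)\le\frac{\eta\,Q_c(f)}{c-\kappa}.\qquad∎
$$

### A.2 Elementary estimates

Integrating $\sigma''$ from $\pm\infty$ gives $|\varphi'(t)|\le\gamma_0(\sigma)/\langle t\rangle$ and $\int|\varphi'|\le\gamma_0(\sigma)$. Use the first bound when $|u-v|\le\langle u\rangle/2$ and the second otherwise. This gives

$$
|\varphi(u)-\varphi(v)|\le\frac{C|u-v|}{\langle u\rangle+|u-v|}.
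\tag{8}
$$

For $b\in\mathbb R$ and $A\ge0$, define

$$
\Phi(b,A)=A^{5/4}(\langle b\rangle+A)^{-3/4},\qquad
\Psi(b,A)=A\min\{1,A^{1/4}\langle b\rangle^{-3/4}\}.
$$

Both are nondecreasing in $A$, and so is $\Psi(b,A)/A$. Moreover, $\Psi$ is $\frac54$-Lipschitz in $A$, and $\Phi(b,4A)\le4^{5/4}\Phi(b,A)$.

For $m\ge0$ and $\delta>0$ we have

$$
\sum_{s\in\{\delta/2,\,\delta/4,\dots\}}\frac{\Phi(b,sm)}s\le C\,\frac{\Psi(b,\delta m)}\delta .
\tag{9}
$$

Indeed, each term is at most $m\min\{(sm)^{1/4},(sm)^{-1/2}\}$, so the sum is at most $Cm$. Each term is also at most $m(sm)^{1/4}\langle b\rangle^{-3/4}$, so the sum is at most $Cm(\delta m)^{1/4}\langle b\rangle^{-3/4}$.

The curvature of the cone is used only in the following lemma.

**Lemma 4.** *Let $\ell(y)=b+a^Ty$ on $\mathbb R^4$, and put $A=\|a\|_1$. Then*

$$
A^{5/4}\,\mathbb E\langle\ell(Z)\rangle^{-3/4}\le C\Phi(b,A).
\tag{10}
$$

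*If $f$ is continuous and $|f-\ell|\le\beta$ on $[-1,1]^4$, then*

$$
\mathbb E\,\Psi(f(Z),A)\le C\big(\beta+\Phi(b,A)\big).
\tag{11}
$$

*Proof.* We may assume $A>0$. We first show that $\ell(Z)$ has density at most $12/A$. Write $a=(a',a_4)$ and $Z=r(\omega,1)$. Here $r$ has density $3r^2$ on $[0,1]$, and $\omega$ is independent of $r$ and uniform on the sphere.

- If $\|a'\|_2\ge|a_4|/2$, then $A\le4\|a'\|_2$. Given $r$, the variable $\ell(Z)$ is uniform on an interval of length $2r\|a'\|_2$. Since $\mathbb E\,r^{-1}=3/2$, its density is at most $3/A$.
- Otherwise $A\le2|a_4|$ and $|\omega^Ta'+a_4|\ge A/4$. Given $\omega$, the density of $\ell(Z)$ is at most $12/A$.

Note that $|\ell(Z)-b|\le A$. If $\langle b\rangle\ge2A$, then $\langle\ell(Z)\rangle\ge(\langle b\rangle+A)/3$, and (10) follows. Otherwise $|\ell(Z)|\le\langle b\rangle+A\le3A$, and

$$
\mathbb E\langle\ell(Z)\rangle^{-3/4}\le\frac{12}A\int_{-3A}^{3A}|t|^{-3/4}dt\le CA^{-3/4}\le C(\langle b\rangle+A)^{-3/4}.
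$$

For (11), the event $|\ell(Z)|\le2\beta$ has probability at most $48\beta/A$, and $\Psi\le A$ on it. Off this event, $\langle f(Z)\rangle\ge\langle\ell(Z)\rangle/2$, and (10) applies. ∎

## Appendix B. Proofs for Section 3

*Proof of Theorem 1.* Let $\mathcal A=L^1(\langle t\rangle dt)$ and $\mu=\sigma''\in\mathcal A$, and write $\hat\mu(\xi)=\int\mu(t)e^{-i\xi t}dt$. Since $\mu$ is real and nonzero, $\hat\mu(\xi_0)\ne0$ for some $\xi_0>0$.

**(1) A local inverse.** There are a real $\nu\in\mathcal A$ and $q>1$ such that $\hat\nu\hat\mu=1$ on $\{\xi_0/q\le|\xi|\le q\xi_0\}$. This is Wiener's lemma, and we recall its proof.

Take a Schwartz function $\zeta$ with $\hat\zeta$ supported in $[-1,1]$ and equal to $1$ near $0$. For $0<r<\min\{1,\xi_0\}$, put

$$
u(t)=r\zeta(rt)e^{i\xi_0t},\qquad v=u-\mu*u/\hat\mu(\xi_0).
$$

In the convolution algebra $L^1((1+r|t|)dt)$, the norm of $v$ is at most

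$$
|\hat\mu(\xi_0)|^{-1}\int|\mu(y)|\,\|\zeta(\cdot-ry)-\zeta\|_{\mathcal A}\,dy .
$$

This tends to $0$ with $r$, by dominated convergence. Fix $r$ so that it is less than $1$. Then

$$
\nu_0=\hat\mu(\xi_0)^{-1}(u+u*v+u*v*v+\cdots)
$$

belongs to $\mathcal A$. Its Fourier transform is supported in $(0,\infty)$ and equals $1/\hat\mu$ near $\xi_0$. Take $\nu=\nu_0+\bar\nu_0$.

**(2) A representation formula.** Choose a real Schwartz function $k$ whose Fourier transform is supported in $\{\xi_0/q\le|\xi|\le q\xi_0\}$ and satisfies $\sum_{s\in q^{\mathbb Z}}\hat k(\xi/s)=1$ for $\xi\ne0$. Write $k^{[s]}(t)=sk(st)$, and similarly for $\mu$ and $\nu$.

Let $h$ be the product of $\psi_\delta$ with a fixed smooth cutoff that equals $1$ on $[-7,7]$ and is supported in $[-8,8]$. Then

$$
\|h\|_1+\|h'\|_1\le C\delta,\qquad\|h'''\|_1\le C/\delta,
$$

and $h=\sum_sh*k^{[s]}$ uniformly.

Put $w_s=h''*k^{[s]}*\nu^{[s]}$. Since $(\varphi(s\,\cdot)/s)''=\mu^{[s]}$, two integrations by parts give

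$$
w_s*\frac{\varphi(s\,\cdot)}s=h*k^{[s]}*\nu^{[s]}*\mu^{[s]}=h*k^{[s]}.
$$

The function $w_s$ lies in $\mathcal A$, and its Fourier transform vanishes near $0$. So it annihilates affine functions, and we may replace $\varphi$ by $\sigma$:

$$
h(t)=\sum_{s\in q^{\mathbb Z}}\int w_s(b)\,\frac{\sigma(s(t-b))}s\,db .
\tag{12}
$$

**(3) The norm.** The unit $\sigma(s(t-b))/s$ has $N_c=c\langle b\rangle+1/s$. This is at most $C\max\{1,1/s\}\rho_s(b)$, where $\rho_s(b)=1+\min\{1,s\}|b|$. The weight $\rho_s$ is submultiplicative, and $\|\nu^{[s]}\|_{L^1(\rho_s)}\le\|\nu\|_{\mathcal A}$.

The function $k$ has a Schwartz antiderivative, so derivatives can be moved in either direction between $h$ and $k^{[s]}$. This gives

$$
\|w_s\|_{L^1(\rho_s)}\le C\min\{s^2\|h\|_1,\ s\|h'\|_1,\ s^{-1}\|h'''\|_1\}.
$$

The total norm in (12) is therefore at most

$$
C\sum_{s<1}s+C\sum_{s\ge1}\min\{s\delta,(s\delta)^{-1}\}\le C .
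$$

Finally, truncate the sum and the integrals, and replace each measure $w_s(b)\,db$ by point masses on a fine partition. This yields finite networks with $N_c\le C$ that converge to $\psi_\delta$ uniformly on $[-7,7]$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 3

For a Lipschitz function $f$ on a Euclidean space, define the maximal slope

$$
m_\delta(f;p)=\sup_{0<t\le\delta}\frac{|f(p+t\mathbf e)-f(p)|}t .
$$

#### C.1.1 Estimates at one scale

For Lipschitz $f:\mathbb R^4\to\mathbb R$, let $\mathcal If$ be the affine function that agrees with $f$ at $0$ and at the coordinate vectors $e_1,\dots,e_4$. Define

$$
\beta(f)=\sup_{[-1,1]^4}|f-\mathcal If|,\qquad
\beta'(f)=\mathbb E\,m_1(f-\mathcal If;Z),
$$

$$
\phi(f)=\Phi\Big(f(0),\ \sum_{i=1}^4|f(e_i)-f(0)|\Big).
$$

Both $\beta$ and $\beta'$ are seminorms that vanish on affine functions.

**Lemma 5.** *For every Lipschitz $f:\mathbb R^4\to\mathbb R$,*

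$$
\beta(\sigma\circ f)\le\kappa\beta(f)+C\phi(f),
\tag{13}
$$

$$
\beta'(\sigma\circ f)\le\kappa\beta'(f)+C\beta(f)+C\phi(f),
\tag{14}
$$

$$
\mathbb E\,\Psi\big(f(Z),m_1(f;Z)\big)\le C\big(\beta'(f)+\beta(f)+\phi(f)\big).
\tag{15}
$$

*Proof.* Write $\ell(y)=\mathcal If(y)=b+a^Ty$ and $A=\|a\|_1$, so that $\phi(f)=\Phi(b,A)$.

Since $m_1(f;Z)\le A+m_1(f-\ell;Z)$, estimate (15) follows from (11) and the Lipschitz property of $\Psi$.

By the seminorm property, it suffices to prove (13) and (14) with $\varphi$ in place of $\sigma$ and $\sup|\varphi'|$ in place of $\kappa$. The functions $f$ and $\ell$ agree at the interpolation points, so

$$
\varphi\circ f-\mathcal I(\varphi\circ f)=(\varphi\circ f-\varphi\circ\ell)+g,\qquad g:=\varphi\circ\ell-\mathcal I(\varphi\circ\ell).
$$

**(1) The term $g$.** It does not change when an affine function is subtracted from $\varphi$. Subtracting the tangent line at $b$ shows that $\sup_{[-1,1]^4}|g|$ and $m_1(g;Z)$ are at most $CA^2$. On the other hand, (8) and $\langle\ell(Z)\rangle\le\langle b\rangle+A$ give

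$$
\sup_{[-1,1]^4}|g|\le\frac{CA}{\langle b\rangle+A},\qquad
m_1(g;Z)\le\frac{CA}{\langle\ell(Z)\rangle}+\frac{CA}{\langle b\rangle+A}\le\frac{CA}{\langle\ell(Z)\rangle}.
$$

Using $\min\{A^2,A/M\}\le A^{5/4}M^{-3/4}$ and (10), we obtain

$$
\sup_{[-1,1]^4}|g|+\mathbb E\,m_1(g;Z)\le C\phi(f).
$$

Since $|\varphi\circ f-\varphi\circ\ell|\le\sup|\varphi'|\,\beta(f)$ on the cube, (13) follows.

**(2) The slope of $\varphi\circ f-\varphi\circ\ell$.** The increment of this function from $Z$ to $Z+te_4$ is

$$
\big[\varphi(f(Z+te_4))-\varphi(f(Z)+a_4t)\big]+D_t,
$$

where

$$
D_t=\big[\varphi(f(Z)+a_4t)-\varphi(f(Z))\big]-\big[\varphi(\ell(Z)+a_4t)-\varphi(\ell(Z))\big].
$$

For $0<t\le1$, the first bracket is at most $t\sup|\varphi'|\,m_1(f-\ell;Z)$ in absolute value. It contributes the first term on the right of (14).

If $A\le1$, the Lipschitz continuity of $\varphi'$ gives $|D_t|/t\le CA\beta(f)\le C\beta(f)$. If $A>1$, then (8) gives

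$$
\frac{|D_t|}t\le\frac{CA}{\langle f(Z)\rangle}+\frac{CA}{\langle\ell(Z)\rangle}\le C\Psi(f(Z),A)+C\Psi(\ell(Z),A),
$$

and we apply (11) to $f$ and to $\ell$. In both cases $\mathbb E\sup_{0<t\le1}|D_t|/t\le C(\beta(f)+\phi(f))$. This proves (14). ∎

#### C.1.2 Induction over the levels

For a $\sigma$-network $f$ on $\mathbb R^{4^l}$, put

$$
M_l(f)=\delta_l^{-1}\,\mathbb E\,\Psi\big(f(P_l),\ \delta_l\,m_{\delta_l}(f;P_l)\big).
$$

This is the average slope of $f$ at $P_l$, discounted where $f(P_l)$ is far from zero. We prove that, for all such networks,

$$
M_l(f)\le\tau_lQ_c(f),\qquad\tau_l:=(C_2/J)^l .
\tag{16}
$$

For $l=0$, $M_0(f)$ is at most the Lipschitz constant of $f$, hence at most $Q_c(f)$.

Assume (16) at level $l-1$. For $s\in\Sigma_l$, define the random function $f_s(y)=f(\bar P_l+s\,\iota y)$ on $\mathbb R^4$. Set

$$
K(f)=\mathbb E\sum_{s\in\Sigma_l}\frac{\phi(f_s)}s,\qquad
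B(f)=\mathbb E\sum_{s\in\Sigma_l}\frac{\beta(f_s)}s,\qquad
B'(f)=\mathbb E\sum_{s\in\Sigma_l}\frac{\beta'(f_s)}s .
$$

**(1) Bound for $K$.** Let $f^i$ be the function of block $i$ obtained by freezing the other blocks at their values in $\bar P_l$. Put $m^i=m_{\delta_{l-1}}(f^i;P^i)$. Then $f_s(0)=f^i(P^i)$ for every $i$, and

$$
\sum_{i=1}^4|f_s(e_i)-f_s(0)|\le4s\max_im^i .
$$

By (9),

$$
\sum_{s\in\Sigma_l}\frac{\phi(f_s)}s\le C\sum_{i=1}^4\delta_{l-1}^{-1}\,\Psi\big(f^i(P^i),\delta_{l-1}m^i\big).
$$

Freezing inputs turns them into biases, which $Q_c$ does not count. So $f^i$ is a $\sigma$-network with $Q_c(f^i)\le Q_c(f)$, and it is independent of $P^i$. Applying the induction hypothesis conditionally on the other blocks gives

$$
K(f)\le C\tau_{l-1}Q_c(f)
$$

for every $\sigma$-network $f$. Although $K$ sums over $J$ scales, this constant does not depend on $J$.

**(2) Bounds for $B$ and $B'$.** Both are seminorms that vanish on affine functions. By (13) and step (1), every $\sigma$-network $g$ satisfies

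$$
B(\sigma\circ g)\le\kappa B(g)+C\tau_{l-1}Q_c(g).
$$

Lemma 3 gives $B(f)\le C\tau_{l-1}Q_c(f)$ for every $\sigma$-network $f$. Inserting this into (14) yields

$$
B'(\sigma\circ g)\le\kappa B'(g)+C\tau_{l-1}Q_c(g).
$$

A second use of Lemma 3 gives $B'(f)\le C\tau_{l-1}Q_c(f)$.

**(3) Bound for $M_l$.** Condition on $s$, so that $P_l=\bar P_l+s\,\iota Z$, and put $m=m_{\delta_l}(f;P_l)$. Since $\delta_l\le s$, we have $sm\le m_1(f_s;Z)$. The monotonicity properties of $\Psi$ give

$$
\frac{\Psi(f(P_l),\delta_lm)}{\delta_l}\le\frac{\Psi(f_s(Z),sm)}s\le\frac{\Psi(f_s(Z),m_1(f_s;Z))}s .
$$

Now use (15) and average over the $J$ values of $s$:

$$
M_l(f)\le\frac CJ\big(B'(f)+B(f)+K(f)\big)\le\frac CJ\,\tau_{l-1}Q_c(f).
$$

The last constant depends only on $\sigma$ and $c$, and not on $C_2$. Choosing $C_2\ge1$ at least this large proves (16).

**(4) Conclusion.** Apply (16) with $l=L$ to $g=f/\delta$. On the event in Theorem 3, we have $|g(P_L)|\le1/4$ and $m:=m_{\delta_L}(g;P_L)\ge1/(2\delta)$. In particular, $\delta_Lm\ge1/2$. So on this event,

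$$
\delta_L^{-1}\Psi\big(g(P_L),\delta_Lm\big)\ge\frac1{2\delta}\,2^{-1/4}(5/4)^{-3/4}\ge\frac1{4\delta}.
$$

Its probability is therefore at most $4\delta M_L(g)\le4\tau_LQ_c(f)$. ∎

### C.2 Proof of Theorem 4

Take $C_3=1/(2304C_2)$, and set

$$
J=\Big\lfloor\frac{\log_2n}{8L}\Big\rfloor,\qquad
H=\frac1{16}\Big(\frac J{9C_2c_R}\Big)^L,\qquad
\epsilon^2=\frac H{2\sqrt n},\qquad
\delta=2(9c_R)^L\epsilon .
$$

The assumption on $L$ gives $J\ge\ln n/(16L)\ge144C_2c_R$, so $H\ge1$. Since $16^{LJ}\le\sqrt n$,

$$
\delta^2\le\frac{(9c_RJ)^L}{\sqrt n}\le\frac{J^{2L}}{\sqrt n}\le\frac{4^{LJ}}{\sqrt n}\le4^{-LJ}.
$$

Thus Theorem 3 applies with this $\delta$, and $\epsilon\le1/144$.

Choose a network $G$ as in (4) with $\|G-F_L\|_\infty\le\delta/8$, and put $f^*=\frac12+\frac\epsilon\delta G$. Then $N_{c_R}(f^*)\le1$. Since $\|G\|_\infty\le N_{c_R}(G)\le(9c_R)^L$, the function $f^*$ maps $X$ into $[0,1]$.

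Let the input be $P_L$ or $P_L+\delta\mathbf e$, each with probability $1/2$. Almost surely, $|f^*(x)-\frac12|\le9\epsilon/8$.

Every architecture contains the constant $1/2$, with norm $1/2$. Its objective value in (6) is at most $\epsilon^2+\lambda/2$. Therefore

$$
\|\hat\theta_n\|_c\le\tfrac12+\epsilon^2\sqrt n\le H .
$$

By Lemma 1, the network $g=\frac\delta\epsilon\big(f(\cdot;\hat\theta_n)-\frac12\big)$ satisfies

$$
Q_c(g)\le2(9c_R)^LH=\tfrac18(J/C_2)^L .
$$

Now fix the sample and draw a fresh $P_L$. By Theorem 3, with probability at least $1/2$ we have $|g-F_L|>\delta/4$ at $P_L$ or at $P_L+\delta\mathbf e$. Hence a fresh input $x$ satisfies $|f(x;\hat\theta_n)-f^*(x)|>\epsilon/8$ with probability at least $1/4$. This inequality survives truncation, because $f^*(x)\in[\frac14,\frac34]$. It follows that

$$
R(\hat\theta_n)\ge\frac{\epsilon^2}{512}=\frac{2^{-14}}{\sqrt n}\Big(\frac J{9C_2c_R}\Big)^L\ge\frac{2^{-14}}{\sqrt n}\Big(\frac{16C_3\ln n}{c_RL}\Big)^L .
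$$

For $L=\lfloor C_3\ln n/c_R\rfloor\ge1$, we have $4^L\le n$ and $L\ge C_3\ln n/(2c_R)$. The last factor is then at least $16^L\ge n^{C_3/c_R}$. ∎
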